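\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm,mathtools,thmtools,thm-restate}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\relay}{\textsc{relay}}
\newcommand{\seniority}{\textsc{seniority}}
\newcommand{\yrwr}{\textsc{yrwr}}
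\newcommand{\Duel}{\operatorname{Duel}}

\title{The Price of Clone-Robustness\\ in Live Generative AI Arenas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
AI arenas rank generative models from pairwise votes, and they do so live: producers watch the ranking and then decide what to submit. A producer whose model drew an unlucky score can submit a copy and draw again. \citet{hays} gave a mechanism that is approximately robust to such clones when all models are submitted at once, and left the live problem open. We solve the live problem and determine its cost. Suppose an arena publishes $T$ rankings, each producer has at most $k$ distinct models, and quality gaps of size $\alpha$ must be resolved. We show that $\Theta(\min\{k,\log T\}/\alpha^2)$ votes per model are necessary and sufficient to remove the incentive to clone, compared with $O(1/\alpha^2)$ when incentives are ignored. The lower bound applies to every mechanism, including those that hide their votes, choose matchups adaptively and solicit arbitrary reports. The upper bound is attained by a new mechanism, \relay, under which honest submission is exactly optimal, at every sample size, among all adaptive strategies with any number of clones. Finally, with polylogarithmic overhead, we construct a single live ranking that is approximately clone-robust on all sub-leaderboards at once, even those the platform does not know about.
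\end{abstract}

\section{Introduction}

Platforms such as Arena \citep{chiang} show users the outputs of two anonymous models, record which one is preferred, and turn the votes into a public ranking. The leading models are close in quality, so their order depends in part on sampling noise. Producers can exploit this. \citet{singh} found that identical copies of a model land in different positions, and \citet{hays} proved that the usual Bradley--Terry ranking rewards a competitive producer for submitting such \textit{clones}.

\citet{hays} also proposed a remedy, You-Rank-We-Rank (\yrwr). Each producer orders its own submissions, and the score of each submission is capped by the scores of those placed ahead of it. The producer must then choose among its clones before any votes are cast. They prove that this makes cloning approximately useless when the numbers of models and votes are large.

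The argument needs all submissions to precede all votes, and real arenas do not work that way. New models arrive continually, and a producer must be allowed to place a new model ahead of its old ones. As \citet{hays} point out, it can then keep placing fresh clones on top until one gets a good score. The first open problem in their paper is to handle this online setting. The difficulty is that a clone looks just like a small genuine improvement, and an accurate arena has to give credit for a long run of small improvements. This leaves two questions:
\begin{enumerate}
\item What must a live arena pay, in votes, to remove the incentive to clone?
\item Is there a live mechanism that removes the incentive at that price?
\end{enumerate}

\textbf{Our approach and contributions.}
We extend the model of \citet{hays} to $T$ rounds. Each producer develops up to $k$ distinct models over time, observes the published rankings, and may submit any number of copies whenever it likes. It cares about its position on dates that the platform does not know. The platform chooses the matchups and must, in every round, correctly order models whose qualities differ by $\alpha$. Without incentive constraints, $O(1/\alpha^2)$ votes per model are enough. Our main result (Corollary~\ref{cor:main}) is that the optimal number of votes per model for a cloneproof live arena is
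\[
\Theta\!\left(\frac{\min\{k,\ \log T\}}{\alpha^2}\right).
\]

\textit{A lower bound for all mechanisms.} In Section~\ref{sec:lower} we show that sequential cloning cannot be prevented for free. Any accurate mechanism that limits the gain from deviating to $\varepsilon$ needs $\Omega(\min\{k,\log T,1/\varepsilon\}/\alpha^2)$ votes per model. The attack behind this bound uses one clone, and decides whether to submit it from the published rankings alone.

\textit{An exactly cloneproof mechanism of optimal cost.} In Section~\ref{sec:relay} we introduce \relay. A producer's new flagship model inherits the estimation error of its predecessors, and inherited errors expire on dates that the producer cannot bring forward. As a result, the error in any given round has the same distribution under all strategies. Submitting every model once and naming the best one truthfully is exactly optimal, and no coalition can raise its chance of first place. These guarantees involve no asymptotics, and they hold when all votes are public.

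\textit{One ranking for all leaderboards.} \relay\ is run separately for each leaderboard. In Section~\ref{sec:seniority} we give a second mechanism that publishes a single ranking. Up to an additive $\varepsilon$, clones are useless on all sub-leaderboards at once, for every monotone utility over the whole history of rankings. Its overhead is $O(\log^3 T\cdot\log(kT/\varepsilon))$.

\paragraph{Related work.}
The closest work is \citet{hays}. We take from it the voting model, the notion of a leaderboard, and the device of capping scores according to a producer's own report, which is in turn related to the isotonic mechanism of \citet{su}. Their guarantee is for one round, is approximate, and assumes a bounded number of clones. Unlike \yrwr, our mechanisms need control over which pairs are compared.

Two recent papers protect statistical claims against repeated attempts. \citet{chettupalli} bound the probability that a useless submission is ever admitted to a registry, with a lower bound for gates whose tests are fixed in advance. \citet{khosravi} give anytime-valid leaderboard certificates, with a correction for selecting among private variants. Both control the probability of a false claim. This is different from removing the incentive to resubmit, which is strongest for a model close to the decision boundary. \citet{blum} address overfitting to a reused test set, whereas our votes are fresh. \citet{shin22} and \citet{shin24} study bandits in which agents replicate arms before learning starts. Clones can also move a ranking when the Bradley--Terry model is misspecified \citep{procaccia,fleisig}, and Section~\ref{sec:hetero} explains how \relay\ avoids this.

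Several of our tools come from elsewhere. Our estimator adapts the gamma scheme of \citet{huber}. Attaching noise to dyadic time intervals is standard in differential privacy under continual observation \citep{dwork,chan}. \citet{cohen} prove a lower bound of the form $\min\{n,\log T\}$ for private counters with $n$ events, and our hard instance shares their idea of placing events in shrinking time intervals. Cloneproofness is a one-sided constraint on expected payoffs and gives no indistinguishability, so our analysis is different. The cohorts of Section~\ref{sec:seniority} follow the logarithmic method of \citet{bentley}.

\section{Setup}\label{sec:setup}

There are $n$ producers and $T$ rounds. Each producer has at most $k$ distinct models. A distinct model $j$ has a \textit{release round} and a quality $R_j\in[-C,C]$, where $C\ge1$ is a constant. These data form an \textit{instance}. The platform knows $k$ and $T$ but not the instance. It owns an unranked reference model $0$, with $R_0=0$.

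\paragraph{Producer actions.}
At the start of each round, a producer may submit any finite number of copies of its released models, and may send the platform a message. Each copy is a separate \textit{submission} with the quality of the model it copies. Producers know the qualities of their own models. A \textit{strategy} may be randomized and may depend on everything observed so far. A \textit{fixed plan} is a strategy whose submissions and messages are determined in advance.

\paragraph{Pairwise voting.}
A vote between $j$ and $j'$ favors $j$ with probability $e^{R_j}/(e^{R_j}+e^{R_{j'}})$, independently of the past \citep{bradley}. The platform knows who made each submission. Otherwise it learns about submissions only through votes and messages.

\paragraph{Mechanism.}
In round $t$, after the producers act, the mechanism collects an almost surely finite number of votes on pairs that it chooses adaptively. It then publishes a ranking $\sigma_t$ of all submissions so far. It may randomize, and it may disclose or hide its votes. The two mechanisms we construct disclose all votes and all random draws made so far.

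A mechanism comes with an \textit{honest protocol}. An honest producer submits each distinct model once, in its release round. Its messages may depend on the qualities of its released models and on what it has observed, but not on its utility or its future releases. Reporting one's true ranking, as in \yrwr, is an example.

\paragraph{Utilities and leaderboards.}
Let $\operatorname{pos}_i(\sigma_t)$ be the position of producer $i$'s highest submission, or $\infty$ if it has none. Its utility is
\begin{equation}\label{eq:utility}
u_i=\sum_{t=1}^T \nu_i(t)\, f_{i,t}\bigl(\operatorname{pos}_i(\sigma_t)\bigr),
\end{equation}
where the weights $\nu_i(t)\ge0$ sum to one, and each $f_{i,t}$ is nonincreasing with values in $[0,1]$. The weights are private. They express that some dates, such as that of a funding round, matter more than others.

\citet{hays} reward first place on each of several \textit{leaderboards}, which are classes of models such as the open-weight ones. If the platform publishes a ranking for each leaderboard, as in their \textsc{local-yrwr}, it can run one mechanism per leaderboard, and utility is a weighted sum of terms of the form \eqref{eq:utility}. We therefore consider a single leaderboard until Section~\ref{sec:seniority}.

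\begin{definition}\label{def:main}
Let $\alpha\in(0,1/2]$, $\beta\in(0,1)$ and $\varepsilon\ge0$. A mechanism
\begin{enumerate}[(a)]
\item is \textit{$\varepsilon$-cloneproof} if, for every instance and every utility \eqref{eq:utility}, no strategy gives a producer more than $\varepsilon$ above its honest expected utility when the others are honest;
\item is \textit{$(\alpha,\beta)$-accurate} if, under honest play, for every round $t$ and all released models with $R_j\ge R_{j'}+\alpha$, the ranking $\sigma_t$ puts $j$ above $j'$ with probability at least $1-\beta$;
\item has \textit{cost $N$} if, under honest play in every instance, the expected total number of votes is at most $N$ times the number of distinct models.
\end{enumerate}
We say \textit{exactly cloneproof} when $\varepsilon=0$, and \textit{$\alpha$-accurate} when $\beta=1/4$.
\end{definition}

Constants in asymptotic notation depend only on $C$.

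\section{The Cost of Going Live}\label{sec:lower}

Scoring each submission once against the reference gives $\alpha$-accuracy at cost $O(1/\alpha^2)$. Adding the \yrwr\ correction does not make this cloneproof.

\begin{example}[Resubmitting until lucky]
Two producers have one model each, of equal quality, and score errors are independent with a common continuous law. In each round in which it trails, producer $1$ submits a clone and places it ahead of its earlier submissions. After $z$ rounds it is first with probability $z/(z+1)$. Its honest probability is $1/2$.
\end{example}

One might hope to repair this with resubmission penalties, secret scores or more detailed reports. Our first theorem shows that no repair keeps the cost at $O(1/\alpha^2)$.

\begin{restatable}[Lower bound for live mechanisms]{theorem}{lowerthm}\label{thm:lower}
There is a universal constant $c>0$ such that, for all $k\ge1$, $T\ge2$, $\alpha\in(0,1/2]$ and $\varepsilon\in[0,1/4]$, every $\alpha$-accurate and $\varepsilon$-cloneproof mechanism has cost
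\[
N\ \ge\ \frac{c\,\min\{k,\ \log T,\ 1/\varepsilon\}}{\alpha^2}.
\]
This holds even if there are two producers and each cares only about being first in one round.
\end{restatable}

\paragraph{Intuition: Why must luck accumulate?}
Let a producer climb from quality $-\alpha$ to $\alpha$ in $K$ steps of size $\delta=2\alpha/K$, against a rival of quality $0$. Fix a date $t$, and follow the producer's forecast of being first on that date if it submits nothing more. Accuracy forces the forecast to rise by a constant over the climb.

A clone cannot raise the forecast on average, so a real step can raise it only to the extent that the votes distinguish the step from a clone. With $N$ votes, raising the forecast by $1/K$ on average makes it fluctuate with variance of order at least $1/(K^2\delta^2N)$, which is of order $1/(\alpha^2N)$. The next submission cannot erase these fluctuations, or an unlucky producer would erase them with a clone. The variances therefore add up. A forecast lies in $[0,1]$, so $K/(\alpha^2N)=O(1)$.

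A mechanism can escape this argument by redrawing its noise as time passes, or by revealing the noise only after the next submission. The main work in the proof is to find a random release schedule that defeats both escapes and fits $K=\Omega(\log T)$ releases into $T$ rounds. The proof is in Appendices~\ref{app:release} and~\ref{app:lower}.

\section{The Relay Mechanism}\label{sec:relay}

\paragraph{Duels.}
We first need an estimator whose error does not depend on what is being estimated. Fix an integer $r\ge2$. To compute $\Duel(j,j')$, collect fresh votes between $j$ and $j'$ until each has won at least $r$. Start an artificial clock at zero, and advance it before each vote by an independent exponential random variable of mean one. Let $\tau_j$ and $\tau_{j'}$ be the clock readings at the $r$th wins of $j$ and $j'$, and return $\ln(\tau_{j'}/\tau_j)$. By Lemma~\ref{lem:duel},
\[
\Duel(j,j')=R_j-R_{j'}+\xi,\qquad \xi\sim\mu,
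\]
where $\mu$ is a symmetric law that depends only on $r$. The platform can also sample from $\mu$ without any votes.

\paragraph{Windows and links.}
Let $H=\lceil\log_2T\rceil$ and $D=\min\{k,H+1\}$. For $\ell=1,\dots,H+1$, divide $\{1,\dots,2^H\}$ into $2^{\ell-1}$ intervals of equal length, and let the \textit{window} $W_\ell(t)$ be the one containing $t$.

In each round, every producer with a submission names one of its submissions as its \textit{nominee}. An honest producer names its best model, and changes its nominee only for a strictly better one. For each producer, \relay\ keeps a stack of at most $D$ \textit{links}. A link $(c_\ell,y_\ell,W)$ holds a submission $c_\ell$, an estimate $y_\ell$ of $R_{c_\ell}-R_{c_{\ell-1}}$, and a window $W$ during which the link is valid. Here $c_0=0$ is the reference. The top submission on the stack is the producer's \textit{leader}. Algorithm~\ref{alg:relay} defines the mechanism.

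\begin{algorithm}[t]
\caption{\relay, round $t$}\label{alg:relay}
\footnotesize
\KwIn{New submissions; a nominee $x_i$ for each producer $i$ that has a submission}
\ForEach{new submission $j$}{$Y_j\gets\Duel(j,0)$ \tcp*[r]{entry duel}}
\ForEach{producer $i$ that has a submission}{
Delete the links whose windows do not contain $t$, and let $d$ be the number that remain\;
\If{$x_i\ne c_d$ and $d<D$}{
Push the link $\bigl(x_i,\ \Duel(x_i,c_d),\ W_{d+1}(t)\bigr)$ and set $d\gets d+1$\;}
Draw fresh $\zeta_{d+1},\dots,\zeta_D\sim\mu$ \tcp*[r]{padding, no votes}
$\widehat R_{c_d}\gets y_1+\dots+y_d+\zeta_{d+1}+\dots+\zeta_D$\;
$\widehat R_j\gets\min\{Y_j,\widehat R_{c_d}\}$ for every other submission $j$ of producer $i$\;
}
\KwOut{The ranking by $\widehat R$, with ties broken by a fixed order of producers, and in favor of the leader within a producer}
\end{algorithm}

\paragraph{Intuition: Why does resubmitting not help?}
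A new nominee is scored relative to its predecessor, so it inherits the predecessor's luck. If it is a clone, its duel returns pure noise, which takes the place of a padding draw with the same law. Nothing is gained.

With inheritance alone, errors would pile up over all $k$ releases. The windows prevent this. Each link has half the window of the one below it, so the stack has at most $H+1$ links. A link disappears when its window ends, and no submission can remove it sooner. An expiry may call for a new duel, but we will see that this at most doubles the number of duels.

\subsection{Exact clone-robustness of Relay}

The following lemma is the source of all incentive properties of \relay.

\begin{restatable}[Luck does not depend on strategy]{lemma}{lucklem}\label{lem:luck}
Fix a round $t$ and any strategies, which may be adaptive and coordinated across producers. There are independent random variables $\eta_{i,\ell}\sim\mu$, for $i\in[n]$ and $\ell\in[D]$, such that whenever producer $i$ has a leader $c$ in round $t$, its score is
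\[
\widehat R_c=R_c+Z_i,\qquad\text{where } Z_i=\eta_{i,1}+\dots+\eta_{i,D}.
\]
The family remains independent with law $\mu$ if we add the errors of the entry duels, through round $t$, of producers that follow fixed plans.
\end{restatable}

The leader may well be correlated with $Z_i$. This is of no use to the producer, because $R_c$ never exceeds the quality of its best model.

\begin{restatable}[Exact cloneproofness]{theorem}{relaythm}\label{thm:relay}
For every $r\ge2$ and every instance, \relay\ has the following properties.
\begin{enumerate}[(a)]
\item Against any fixed plans of the other producers, honest play maximizes the expectation of every utility \eqref{eq:utility} over all strategies. In particular, \relay\ is exactly cloneproof.
\item Whatever the other producers do, jointly and adaptively, an honest producer is first in any given round with at least the probability it has when everyone is honest.
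\end{enumerate}
\end{restatable}

Part (a) covers cloning, delaying or withholding models, and naming the wrong nominee. It also covers near-clones: a variant that is better by $\gamma$ shifts the law of the producer's score by exactly $\gamma$. By part (b), a coalition facing honest outsiders cannot increase the probability that one of its members is first. The proofs are in Appendix~\ref{app:relay}.

\subsection{Accuracy and cost of Relay}

\begin{restatable}[Accuracy and cost]{proposition}{costprop}\label{prop:cost}
With $r=\lceil 32D\ln(8/\beta)/\alpha^2\rceil$, \relay\ is $(\alpha,\beta)$-accurate. Under honest play it runs at most three duels per distinct model, and it has cost $12e^{2C}r$.
\end{restatable}

The only information a producer supplies is which of its models is best. If its leader falls short of its best model by $\gamma$, its own scores drop by at most $\gamma$, and nobody else's change. Combining the last two results with Theorem~\ref{thm:lower} answers both of our questions.

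\begin{corollary}[The price of clone-robustness]\label{cor:main}
Let $k\ge1$, $T\ge2$, $\alpha\in(0,1/2]$ and $0\le\varepsilon\le 1/(4\min\{k,\log_2T\})$. The optimal cost of an $\alpha$-accurate, $\varepsilon$-cloneproof mechanism is $\Theta(\min\{k,\log T\}/\alpha^2)$. \relay\ attains this rate with $\varepsilon=0$.
\end{corollary}

\subsection{A variant for heterogeneous voters}\label{sec:hetero}

\relay\ uses the Bradley--Terry model only to make quality differences add up along the stack. Suppose instead that each model $j$ merely has a fixed probability of beating the reference, and define $R_j\in[-C,C]$ as the log-odds of that probability. Replace $\Duel(x_i,c_d)$ by $\Duel(x_i,0)-\Duel(c_d,0)$, where $\Duel(0,0)$ is a draw from $\mu$. Replace each padding draw by the sum of two. Since $\mu$ is symmetric, every stack position now contributes two independent draws from $\mu$, and the proofs apply with $2D$ error terms in place of $D$. So at no more than four times the cost, exact cloneproofness holds for heterogeneous and even intransitive preferences. Accuracy then refers to performance against the reference.

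\section{The Seniority Mechanism}\label{sec:seniority}

\yrwr\ publishes one ranking, and each user can restrict it to the models they care about. We now obtain a live mechanism with the same feature. We also allow payoffs that are not additive over rounds.

Call a utility for producer $i$ \textit{monotone} if it is a nondecreasing $[0,1]$-valued function of the indicators of the events ``some copy of $a$ appears in $\sigma_t$'' and ``some copy of $a$ is above $b$ in $\sigma_t$.'' Here $t$ ranges over rounds, $a$ over distinct models of $i$, and $b$ over submissions of other producers. This includes every weighted average of first places over dates and leaderboards, whether or not the platform knows the leaderboards. It also includes goals such as being first at least once, or for a month in a row.

Let $B(t)=\{t-2^v+1,\dots,t\}$, where $2^v$ is the largest power of two dividing $t$. Let $w(t)$ be the number of ones in the binary expansion of $t$. A producer's \textit{cohort} in round $t$ consists of the submissions it made during $B(t)$. Algorithm~\ref{alg:seniority} rescores the cohort with fresh votes, applies the \yrwr\ correction within it, and subtracts a handicap governed by a parameter $h>0$.

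\begin{algorithm}[t]
\caption{\seniority, round $t$}\label{alg:seniority}
\footnotesize
\KwIn{New submissions; from each producer $i$, an order $\pi_i$ of its cohort}
\ForEach{producer $i$}{
$Y_j\gets\Duel(j,0)$ for each $j$ in its cohort\;
$\widehat R_j\gets\min\{Y_{j'}: j'\succeq_{\pi_i}j\}-2h\,w(t)$ for each $j$ in its cohort\;
Its other submissions keep their scores\;
}
\KwOut{The ranking by $\widehat R$, with ties between producers broken by a fixed order}
\end{algorithm}

A clone in the same cohort as its original is neutralized by the correction. A clone in a younger cohort carries a larger handicap, which luck is very unlikely to overcome. Only $O(\log T)$ cohorts coexist, so the handicaps stay small.

Call a strategy \textit{sincere} if it submits each distinct model once, in its release round, and never places $j'$ ahead of $j$ when $R_j>R_{j'}+h$. Reporting true orders is sincere.

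\begin{restatable}[Clone-robustness on all leaderboards]{theorem}{senioritythm}\label{thm:seniority}
Let $T\ge2$ and $\varepsilon\in(0,1)$. Run \seniority\ with $h=\alpha/(2(H+1))$ and $r=\lceil32h^{-2}\ln(4kT/\varepsilon)\rceil$.
\begin{enumerate}[(a)]
\item Let the other producers follow fixed plans. For every strategy of producer $i$ there is a sincere strategy that loses at most $\varepsilon$ relative to it in expectation, simultaneously for all monotone utilities.
\item For any two sincere producers, with probability at least $1-\varepsilon$, all pairs among their released models whose qualities differ by at least $\alpha$ are ordered correctly in all rounds.
\item Sincere play uses $O(\alpha^{-2}\log^3T\cdot\log(kT/\varepsilon))$ expected votes per model.
\end{enumerate}
\end{restatable}

\citet{hays} show by example that a producer may misorder two similar models in order to protect one of them. Part (a) confines this incentive, up to $\varepsilon$ and in finite samples, to models within $h$ of each other. Part (b) shows that such misreports do not harm accuracy. The proof is in Appendix~\ref{app:seniority}.

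\section{Discussion}

A live arena can be made exactly cloneproof, and the price is a factor of $\min\{k,\log T\}$ in votes. The upper and lower bounds point to the same design rule: a submission should never erase estimation error that its producer has already seen. Errors should be refreshed by the calendar.

Our results have limits. We have not optimized constants or tested the mechanisms on arena data, and the constants in the lower bound are too weak to guide a vote budget. Both mechanisms require that every submission can be attributed to its producer and that duels finish within a round. The padding in \relay\ makes closely matched models trade places from round to round. The lower bound is a worst case over instances and over private time weights, and a platform that knew the weights might do better.

Three questions remain open. We do not know whether the overhead in Theorem~\ref{thm:seniority} can be reduced to $O(\log T)$, or whether its $\varepsilon$ can be removed at polylogarithmic cost. We have not matched the $1/\varepsilon$ term of Theorem~\ref{thm:lower} when that term is the smallest. And we do not know the price of cloneproofness when producers cannot tell which of their models is best.

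\begin{thebibliography}{99}\small

\bibitem[Bentley and Saxe(1980)]{bentley}
Bentley, J.~L. and Saxe, J.~B. (1980). Decomposable searching problems I: Static-to-dynamic transformation. \textit{Journal of Algorithms}, 1(4):301--358.

\bibitem[Blum and Hardt(2015)]{blum}
Blum, A. and Hardt, M. (2015). The Ladder: A reliable leaderboard for machine learning competitions. In \textit{ICML}.

\bibitem[Bradley and Terry(1952)]{bradley}
Bradley, R.~A. and Terry, M.~E. (1952). Rank analysis of incomplete block designs: I. The method of paired comparisons. \textit{Biometrika}, 39:324--345.

\bibitem[Chan et~al.(2011)]{chan}
Chan, T.-H.~H., Shi, E., and Song, D. (2011). Private and continual release of statistics. \textit{ACM Transactions on Information and System Security}, 14(3).

\bibitem[Chettupalli and Dingari(2026)]{chettupalli}
Chettupalli, S.~P. and Dingari, N.~C. (2026). Certifying that an agent skill helps: Anytime-valid, resubmission-proof and verifiable admission for skill registries. arXiv:2611.40028.

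\bibitem[Chiang et~al.(2024)]{chiang}
Chiang, W.-L., Zheng, L., Sheng, Y., et~al. (2024). Chatbot Arena: An open platform for evaluating LLMs by human preference. arXiv:2403.04132.

\bibitem[Cohen et~al.(2024)]{cohen}
Cohen, E., Lyu, X., Nelson, J., Sarl\'os, T., and Stemmer, U. (2024). Lower bounds for differential privacy under continual observation and online threshold queries. arXiv:2403.00028.

\bibitem[Dwork et~al.(2010)]{dwork}
Dwork, C., Naor, M., Pitassi, T., and Rothblum, G.~N. (2010). Differential privacy under continual observation. In \textit{STOC}.

\bibitem[Fleisig et~al.(2026)]{fleisig}
Fleisig, E., Baumann, J., Hadfield-Menell, D., and Hovy, D. (2026). Leaderboard hacking: Preference-based model evaluations are vulnerable to manipulation. arXiv:2611.14769.

\bibitem[Hays et~al.(2026)]{hays}
Hays, C., Li, R., Flanigan, B., and Raghavan, M. (2026). Strategic candidacy in generative AI arenas. arXiv:2603.26891.

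\bibitem[Huber(2017)]{huber}
Huber, M. (2017). A Bernoulli mean estimate with known relative error distribution. \textit{Random Structures \& Algorithms}, 50(2):173--182.

\bibitem[Khosravi and Huo(2026)]{khosravi}
Khosravi, H. and Huo, X. (2026). Certified corruption budgets: Anytime-valid leaderboard claims under adaptive rigging. arXiv:2610.10597.

\bibitem[Procaccia et~al.(2025)]{procaccia}
Procaccia, A.~D., Schiffer, B., and Zhang, S. (2025). Clone-robust AI alignment. arXiv:2501.09254.

\bibitem[Shin et~al.(2024)]{shin24}
Shin, S., Esmaeili, S.~A., and Hajiaghayi, M. (2024). Replication-proof bandit mechanism design with Bayesian agents. arXiv:2312.16896.

\bibitem[Shin et~al.(2022)]{shin22}
Shin, S., Lee, S., and Ok, J. (2022). Multi-armed bandit algorithm against strategic replication. In \textit{AISTATS}. arXiv:2110.12160.

\bibitem[Singh et~al.(2025)]{singh}
Singh, S., Nan, Y., Wang, A., et~al. (2025). The leaderboard illusion. arXiv:2504.20879.

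\bibitem[Su(2021)]{su}
Su, W.~J. (2021). You are the best reviewer of your own papers: An owner-assisted scoring mechanism. arXiv:2110.14802.

\end{thebibliography}

\newpage
\appendix

\section{Preliminary Lemmata}

The first lemma applies the Poisson thinning argument of \citet{huber} to wins and losses simultaneously. Let $\mu$ be the law of $\ln g'-\ln g$, where $g$ and $g'$ are independent $\mathrm{Gamma}(r,1)$ variables.

\begin{lemma}[Duels]\label{lem:duel}
Conditional on everything that precedes a duel between $j$ and $j'$, its error $\Duel(j,j')-(R_j-R_{j'})$ has law $\mu$, and it uses at most $4e^{2C}r$ votes in expectation. If $Z$ is a sum of $d$ independent draws from $\mu$ and $0\le x\le2d$, then
\[
\Pr(|Z|\ge x)\le2\exp\bigl(-rx^2/(8d)\bigr).
\]
\end{lemma}

\begin{proof}
Let $p$ be the probability that $j$ wins a vote, and let $\Delta=R_j-R_{j'}=\ln(p/(1-p))$. If voting continued forever, the clock readings would form a Poisson process of rate one. The wins of $j$ and of $j'$ would form independent Poisson processes of rates $p$ and $1-p$. Hence $\tau_j=g/p$ and $\tau_{j'}=g'/(1-p)$ for independent $\mathrm{Gamma}(r,1)$ variables $g,g'$, and $\ln(\tau_{j'}/\tau_j)=\Delta+\ln g'-\ln g$. The expected number of votes is at most $r/p+r/(1-p)=r(2+e^\Delta+e^{-\Delta})\le4e^{2C}r$.

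For $|\lambda|\le r/2$ and $\xi\sim\mu$, the product formula for the gamma function gives
\[
\E e^{\lambda\xi}=\frac{\Gamma(r+\lambda)\Gamma(r-\lambda)}{\Gamma(r)^2}
=\prod_{m\ge0}\Bigl(1-\frac{\lambda^2}{(r+m)^2}\Bigr)^{-1}\le e^{2\lambda^2/r}.
\]
The last step uses $-\ln(1-y)\le4y/3$ on $[0,1/4]$, and $\sum_{m\ge0}(r+m)^{-2}\le r^{-1}+r^{-2}\le3/(2r)$. The tail bound follows from Markov's inequality with $\lambda=\pm rx/(4d)$.
\end{proof}

\begin{lemma}[Drawing in an adaptive order]\label{lem:adaptive}
Suppose a process draws each member of a finite family $(\eta_a)_{a\in A}$ exactly once, one at a time. Suppose the index of each draw is determined before that draw, and its value has law $\mu$ conditional on everything that precedes it. Then the $\eta_a$ are independent with law $\mu$.
\end{lemma}

\begin{proof}
Take bounded measurable functions $f_a$, and let $A_m$ be the set of the first $m$ indices drawn. The product $\prod_{a\in A_m}f_a(\eta_a)\prod_{a\notin A_m}\int f_a\,d\mu$ is a martingale in $m$. Comparing $m=0$ with $m=|A|$ gives $\E\prod_af_a(\eta_a)=\prod_a\int f_a\,d\mu$.
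\end{proof}

\section{Single Release Analysis}\label{app:release}

Fix an $\varepsilon$-cloneproof mechanism of finite cost and an integer $K$ with $1\le K\le k-1$. Put $\delta=2\alpha/K\le1$ and $\theta_j=-\alpha+j\delta$.

A \textit{schedule} is a sequence $S=(s_0,\dots,s_j)$ of rounds with $1=s_0<\dots<s_j$ and $j\le K$. It defines an instance in which producer $1$ has models of qualities $\theta_0,\dots,\theta_j$, released in those rounds. Producer $2$ has one model of quality $0$, released in round $1$. Let $P_S$ be the law of honest play in this instance, and let $\E_S$ be its expectation. Let $n_S(u,u')$ be the expected number of votes in rounds $u,\dots,u'$. Honest play does not anticipate releases, so appending a round $s$ to a schedule does not change the law of play through round $s-1$.

Let $\cF_u$ be generated by $\sigma_1,\dots,\sigma_u$, with each producer's submissions labeled in order of arrival. Let $X_t$ indicate that producer $1$ is first in round $t$. For $u\le t$, define the forecast and the variance of its increment by
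\[
V^{S,t}_u=\E_S[X_t\mid\cF_u],\qquad a^S_u(t)=\E_S\bigl(V^{S,t}_u-V^{S,t}_{u-1}\bigr)^2 .
\]
We use the potential $\phi(x)=x-x^2/2$. On $[0,1]$ it is concave, nondecreasing, $1$-Lipschitz and at least $x/2$. Forecasts are martingales, so
\begin{equation}\label{eq:drop}
\E_S\,\phi(V^{S,t}_u)=\E_S\,\phi(V^{S,t}_{u-1})-\tfrac12a^S_u(t).
\end{equation}
The next lemma bounds how much a release can raise the potential.

\begin{lemma}[Single release]\label{lem:release}
Let $S=(s_0,\dots,s_j)$ with $j\ge1$. Write $s=s_j$ and $S^-=(s_0,\dots,s_{j-1})$. There are numbers $b_s,\dots,b_T\ge0$ and $0=\chi(s-1)\le\chi(s)\le\dots\le\chi(T)$, depending only on $S$, such that
\begin{equation}\label{eq:info}
b_s+\dots+b_u\ \le\ \chi(u)\ \le\ 4\delta^2\,n_S(s,u)\qquad(s\le u\le T),
\end{equation}
and, for every $t\ge s$,
\begin{equation}\label{eq:rise}
\E_S\,\phi(V^{S,t}_{s-1})\ \le\ \E_{S^-}\,\phi(V^{S^-,t}_{s-1})+\varepsilon+\sum_{u=s}^t\sqrt{a^S_u(t)\,b_u}+4\chi(t).
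\end{equation}
\end{lemma}

\begin{proof}
Write $P=P_S$, $\E=\E_S$, $V_u=V^{S,t}_u$ and $V^-=V^{S^-,t}_{s-1}$. We compare the release with a clone, and the clone with doing nothing.

\textbf{Step 1: the clone.}
In the instance $S^-$, let producer $1$ play honestly through round $s-1$ and submit a copy of its model of quality $\theta_{j-1}$ in round $s$. From then on, let it follow the honest protocol as if that copy were a new model of quality $\theta_j$. Call the resulting law $Q$, and put $U=\E_Q[X_t\mid\cF_{s-1}]$. The laws $P$, $P_{S^-}$ and $Q$ agree through round $s-1$.

Producer $1$ can make this deviation on the event $\{U>V^-\}\in\cF_{s-1}$ and stay honest otherwise. This raises its probability of being first in round $t$ by $\E(U-V^-)^+$, which is therefore at most $\varepsilon$. Since $\phi(x)-\phi(y)\le(x-y)^+$,
\begin{equation}\label{eq:step1}
\E\,\phi(V_{s-1})\le\E\,\phi(V^-)+\varepsilon+\E\,|U-V_{s-1}|.
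\end{equation}

\textbf{Step 2: a truncated likelihood ratio.}
Let $\cG_u\supseteq\cF_u$ record everything through round $u$, including hidden votes and random draws. The laws $P$ and $Q$ differ only in votes involving the submission made in round $s$, whose log-odds of winning are lower by $\delta$ under $Q$. So the density $\Lambda_u$ of $Q$ with respect to $P$ on $\cG_u$ is a product with one factor for each such vote. If the winning probabilities in a vote are $p$ under $P$ and $p'$ under $Q$, then
\[
0\le p-p'=\frac{p(1-p)(1-e^{-\delta})}{1-p+pe^{-\delta}}\le p(1-p)(e^\delta-1)\le2\delta\,p(1-p).
\]
Under $P$, the factor therefore has conditional mean $1$ and conditional variance $(p-p')^2/(p(1-p))\le\delta^2$.

Freeze the running product at the first vote after which it is at least $2$, and let $\widetilde\Lambda_u$ be its value at the end of round $u$. Indexed by votes, the frozen product is a bounded martingale whose increments have conditional variance at most $4\delta^2$. By optional stopping, $(\widetilde\Lambda_u)$ is a $(\cG_u)$-martingale with $\widetilde\Lambda_{s-1}=1$. Moreover,
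\[
\chi(u):=\E(\widetilde\Lambda_u-1)^2
\]
is nondecreasing and at most $4\delta^2n_S(s,u)$.

Let $A=\{\widetilde\Lambda_t\ge2\}$. Outside $A$ we have $\Lambda_t=\widetilde\Lambda_t$. Optional stopping for the nonnegative unfrozen product gives $\E[\Lambda_t\1_A]\le\E[\widetilde\Lambda_t\1_A]$. As $x\le2(x-1)^2$ for $x\ge2$,
\begin{equation}\label{eq:trunc}
\E\,|\Lambda_t-\widetilde\Lambda_t|\le2\,\E[\widetilde\Lambda_t\1_A]\le4\chi(t).
\end{equation}

\textbf{Step 3: passing to public information.}
Let $M_u=\E[\widetilde\Lambda_u\mid\cF_u]$. This is an $(\cF_u)$-martingale with $M_{s-1}=1$. Put $b_u=\E(M_u-M_{u-1})^2$. Jensen's inequality gives $b_s+\dots+b_u=\E(M_u-1)^2\le\chi(u)$, which completes \eqref{eq:info}.

Since $P$ and $Q$ agree on $\cF_{s-1}$, we have $U=\E[X_t\Lambda_t\mid\cF_{s-1}]$. Also $X_t=V_t$ is $\cF_t$-measurable. By orthogonality of martingale increments,
\begin{align*}
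U-V_{s-1}
&=\E[X_t(\Lambda_t-\widetilde\Lambda_t)\mid\cF_{s-1}]+\E[V_tM_t-V_{s-1}M_{s-1}\mid\cF_{s-1}]\\
&=\E[X_t(\Lambda_t-\widetilde\Lambda_t)\mid\cF_{s-1}]+\sum_{u=s}^t\E[(V_u-V_{u-1})(M_u-M_{u-1})\mid\cF_{s-1}].
\end{align*}
By \eqref{eq:trunc} and the Cauchy--Schwarz inequality, $\E|U-V_{s-1}|\le4\chi(t)+\sum_{u=s}^t\sqrt{a^S_u(t)b_u}$. Substituting in \eqref{eq:step1} gives \eqref{eq:rise}.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\lowerthm*

Let
\[
K=\min\Bigl\{k-1,\ \Bigl\lfloor\frac{\log_2T-1}{32}\Bigr\rfloor,\ \Bigl\lfloor\frac1{20\varepsilon}\Bigr\rfloor\Bigr\},
\]
omitting the last term if $\varepsilon=0$. The proof has four steps. The first three assume $K\ge1$ and use the notation of Appendix~\ref{app:release}.
\begin{enumerate}
\item We draw a target date and a schedule at random.
\item We show that each release raises the potential by at most $\varepsilon$ plus $O(\delta^2)$ times the number of votes collected before the next release.
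\item We sum over releases and apply accuracy, obtaining $N\ge K/(15000\alpha^2)$.
\item We treat the case $K=0$ directly.
\end{enumerate}

\textbf{Step 1.}
List the binary strings of length at most $32K$ in lexicographic order, with each string preceding its extensions. Identify them with the rounds $1,\dots,2^{32K+1}-1$, all of which are at most $T$. The empty string is round $1$.

Draw the target date $t$ uniformly from the strings of length $32K$. Independently \textit{mark}, with probability $1/4$, each prefix of $t$ that ends in $0$, including $t$ itself if it does. Let $s_0=1$, and let $s_1<s_2<\cdots$ be the marked prefixes, with $s_j=\infty$ if there are fewer than $j$. Let $J$ be the smaller of $K$ and the number of marks. For $j\le J$, put $S_j=(s_0,\dots,s_j)$, and note that $s_j\le t$. We write $\mathbf P$ and $\mathbf E$ for probability and expectation over this construction.

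The number of marks is $\mathrm{Bin}(32K,1/8)$. Markov's inequality, applied to $1/4$ raised to this number, gives
\begin{equation}\label{eq:marks}
\mathbf P(J<K)\le4^{K-1}(29/32)^{32K}\le4^{K-1}e^{-3K}\le e^{-3}<0.05 .
\end{equation}

The following property is the reason for this construction. Informally, if the target date is likely to come at or after round $u$, then the next release is also fairly likely to come after round $u$.

\begin{lemma}\label{lem:schedule}
Condition on $J\ge j$ and on $S_j$. For $u\ge s_j$, let $G(u\mid t)=\mathbf P(s_{j+1}>u\mid t)$ and $G(u)=\mathbf P(s_{j+1}>u)$. Then
\[
\mathbf P(t\ge u)\ \le\ \mathbf E\Bigl[\frac{\1\{t\ge u\}}{G(u\mid t)}\Bigr]\ \le\ 6\,G(u).
\]
\end{lemma}

\begin{proof}
The first inequality holds because $0<G(u\mid t)\le1$. The conditioning concerns only the bits and marks up to the length of the string $s_j$. So $t$ is $s_j$ followed by a uniform string $z$, and longer prefixes are still marked independently. If $u$ does not have $s_j$ as a prefix, then $u>t$ and there is nothing to prove.

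Otherwise $u$ is $s_j$ followed by some string $y$. Let $q$ be the number of leading ones in $y$, and let $m$ be the length of the longest common prefix of $y$ and $z$. Suppose $t\ge u$. Then either $y$ is a prefix of $z$, or $y$ has a $0$ and $z$ has a $1$ where they first differ. In both cases $m\ge q$, and the prefixes of $t$ lying in $(s_j,u]$ are those that extend $s_j$ by $1,\dots,m$ bits. At most $m-q$ of them end in $0$, so $G(u\mid t)\ge(3/4)^{m-q}$. Since $\mathbf P(m=m_0)\le2^{-m_0}$,
\[
\mathbf E\Bigl[\frac{\1\{t\ge u\}}{G(u\mid t)}\Bigr]\le\sum_{m_0\ge q}2^{-m_0}(4/3)^{m_0-q}=3\cdot2^{-q}.
\]
If $y$ consists of $q$ ones, consider the event that $z$ starts with $q$ ones. Otherwise, consider the event that $z$ starts with $q+1$ ones. On this event $t\ge u$ and $m=q$, so $G(u\mid t)=1$. Hence $G(u)\ge2^{-q-1}$.
\end{proof}

\textbf{Step 2.}
For $0\le j\le K$, let $e_j=\min\{s_{j+1}-1,\,t\}$ and $e_j'=\min\{s_{j+1}-1,\,T\}$, and define
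\[
\Phi_j=\mathbf E\Bigl[\1\{J\ge j\}\ \E_{S_j}\,\phi\bigl(V^{S_j,t}_{e_j}\bigr)\Bigr].
\]
We claim that for $1\le j\le K$,
\begin{equation}\label{eq:phase}
\Phi_j\le\Phi_{j-1}+\varepsilon+108\,\delta^2\ \mathbf E\bigl[\1\{J\ge j\}\,n_{S_j}(s_j,e_j')\bigr].
\end{equation}
Condition on $J\ge j$ and $S_j=S$, and take $s$, $S^-$, $b_u$ and $\chi$ from Lemma~\ref{lem:release}. First fix $t$ as well, and average over the remaining marks. By \eqref{eq:drop} and then \eqref{eq:rise},
\begin{align*}
\mathbf E\bigl[\E_S\,\phi(V^{S,t}_{e_j})\bigm|t\bigr]
&=\E_S\,\phi(V^{S,t}_{s-1})-\frac12\sum_{u=s}^tG(u\mid t)\,a^S_u(t)\\
&\le\E_{S^-}\,\phi(V^{S^-,t}_{s-1})+\varepsilon+\sum_{u=s}^t\frac{b_u}{2G(u\mid t)}+4\chi(t).
\end{align*}
The second line also uses $\sqrt{ab}\le Ga/2+b/(2G)$, which cancels the variances $a_u^S(t)$.

Now average over $t$. The numbers $b_u$ and $\chi(u)$ do not depend on $t$. By Lemma~\ref{lem:schedule} and \eqref{eq:info},
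\begin{align*}
\mathbf E\sum_{u=s}^t\frac{b_u}{2G(u\mid t)}&\le3\sum_{u=s}^Tb_u\,G(u)=3\,\mathbf E\sum_{u=s}^{e_j'}b_u\le3\,\mathbf E\,\chi(e_j'),\\
4\,\mathbf E\,\chi(t)&=4\sum_{u=s}^T\bigl(\chi(u)-\chi(u-1)\bigr)\,\mathbf P(t\ge u)\le24\,\mathbf E\,\chi(e_j').
\end{align*}
By \eqref{eq:info} again, these two terms total at most $108\delta^2\,\mathbf E\,n_S(s,e'_j)$.

Finally, remove the conditioning. On $\{J\ge j\}$ we have $S^-=S_{j-1}$ and $s-1=e_{j-1}$. Since $\phi\ge0$ and $\{J\ge j\}\subseteq\{J\ge j-1\}$, the term involving $S^-$ contributes at most $\Phi_{j-1}$. This proves \eqref{eq:phase}.

\textbf{Step 3.}
For $j\le J$, the laws $P_{S_j}$ and $P_{S_J}$ agree through round $e_j'$, and the intervals $[s_j,e_j']$ are disjoint. The instance $S_J$ has at most $K+2\le3K$ distinct models. Therefore
\[
\sum_{j=1}^Jn_{S_j}(s_j,e_j')\le n_{S_J}(1,T)\le3KN .
\]
Summing \eqref{eq:phase}, and using $K\varepsilon\le0.05$ and $\delta=2\alpha/K$, gives
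\[
\Phi_K-\Phi_0\le0.05+1296\,\alpha^2N/K .
\]
Under $S_0$, producer $1$ has only a model of quality $-\alpha$. Accuracy gives $\E_{S_0}X_t\le1/4$, so $\Phi_0\le\phi(1/4)=7/32$ by concavity. Under $S_K$, it has released a model of quality $\alpha$ by round $t$, so $\E_{S_K}X_t\ge3/4$. With $\phi(x)\ge x/2$ and \eqref{eq:marks}, this gives $\Phi_K\ge0.95\cdot3/8$. Hence $1296\,\alpha^2N/K\ge0.0875$, and
\[
N\ge\frac{K}{15000\,\alpha^2}.
\]
When $K\ge1$, it is at least a universal constant times $\min\{k,\log T,1/\varepsilon\}$.

\textbf{Step 4.}
If $K=0$, then $\min\{k,\log T,1/\varepsilon\}$ is bounded by a universal constant, and it suffices to show $N\ge1/(8\alpha^2)$. Let each producer release one model in round $1$, with producer $2$'s of quality $0$. Let $P$ be the law of round $1$ when producer $1$ has quality $\alpha$ and is honest. Let $Q$ be the law when it has quality $-\alpha$ and behaves in the same way. Accuracy and cloneproofness give $P(X_1=1)\ge3/4$ and $Q(X_1=1)\le1/4+\varepsilon\le1/2$. So $\mathrm{KL}(P\|Q)\ge1/8$ by Pinsker's inequality. Two Bernoulli laws whose log-odds differ by $2\alpha$ have divergence at most $(2\alpha)^2/8$. The chain rule then gives $\mathrm{KL}(P\|Q)\le2N\cdot\alpha^2/2$, as required. \hfill$\square$

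\section{Proofs for Section~\ref{sec:relay}}\label{app:relay}

We begin with two observations about the stack.

First, the windows on a stack are nested, and each is one half of the window below it. Deletions therefore remove a top segment, and a link never outlives the link below it.

Second, an honest producer's leader is always its nominee. To see this, we check that $d<D$ whenever $x_i\ne c_d$ after the deletions. A link in position $H+1$ lasts one round, so $d\le H$. Also, honest nominees strictly improve, so $c_1,\dots,c_d,x_i$ are different distinct models, and $d\le k-1$.

\begin{proof}[Proof of Lemma~\ref{lem:luck}]
Suppose producer $i$ has $d$ links when the scores of round $t$ are computed. For $\ell\le d$, let $\eta_{i,\ell}=y_\ell-(R_{c_\ell}-R_{c_{\ell-1}})$. By the first observation, this is the error of the duel that created link $\ell$. For $\ell>d$, let $\eta_{i,\ell}$ be the padding draw $\zeta_\ell$ of round $t$. If the producer has no submission, make $D$ unused draws from $\mu$ at the end of round $t$. The formula for the score follows by telescoping, since $R_0=0$.

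Consider a duel in a round $u\le t$ that creates a link in position $\ell$ for producer $i$. Its error is $\eta_{i,\ell}$ exactly when the link survives to round $t$, that is, when $t\in W_\ell(u)$. This is known before the duel starts. The same holds for the indices of the padding draws. Each $\eta_{i,\ell}$ is thus drawn once, with its index known beforehand, and it has conditional law $\mu$ by Lemma~\ref{lem:duel}. Lemma~\ref{lem:adaptive} gives independence. The entry duels of fixed plans form a deterministic finite set, so they can be added to the index set in that lemma.
\end{proof}

\relaythm*

\begin{proof}
Fix a round $t$. If producer $i$ has released no model by then, its position is $\infty$ under every strategy. Otherwise, let $R^*_i$ be the quality of its best released model. A producer's highest submission is its leader. By Lemma~\ref{lem:luck}, the leader's score is at most $R_i^*+Z_i$, with equality if the producer is honest.

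(a) The submissions and windows on a stack depend only on the sequence of nominees. So producers with fixed plans have deterministic submissions and leaders. Their scores in round $t$ are a fixed function of the family of errors in Lemma~\ref{lem:luck}, and this family has the same law under every strategy of $i$.

Let $p^*$ be the position that a submission of $i$ with score $R_i^*+Z_i$ would take among the other producers' submissions. It is a fixed function of the family, so its law does not depend on $i$'s strategy. Every strategy has $\operatorname{pos}_i(\sigma_t)\ge p^*$, and honest play has equality. Honest play therefore maximizes $\E f_{i,t}(\operatorname{pos}_i(\sigma_t))$ for each $t$, and hence maximizes $\E u_i$. In a given instance honest play is a fixed plan, so exact cloneproofness follows.

(b) Let $i$ be honest. It is first on the event that $R_i^*+Z_i>R_{i'}^*+Z_{i'}$ for every other producer $i'$ with a released model. By Lemma~\ref{lem:luck}, the probability of this event is the same under all strategies. Since $\mu$ is continuous, it equals the probability that $i$ is first when everyone is honest.
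\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cost}]
Fix a round, and let $j$ be a released model of an honest producer $i$, with entry error $\xi_j$. If $j$ is the leader, its score is $R_j+Z_i$. Otherwise its score is $\min\{R_j+\xi_j,\,R_i^*+Z_i\}$, where $R_i^*\ge R_j$. In both cases $|\widehat R_j-R_j|\le\max\{|\xi_j|,|Z_i|\}$. Two models at distance at least $\alpha$ are thus ordered correctly unless one of at most four errors has absolute value at least $\alpha/2$. By Lemmas~\ref{lem:luck} and~\ref{lem:duel}, this has probability at most $8\exp(-r\alpha^2/(32D))\le\beta$.

Now count the duels of an honest producer with $k_i$ distinct models. There are $k_i$ entry duels. Call a push a \textit{renewal} if one of the producer's links was deleted in the same round. Any other push occurs only when the nominee is new in that round, so there are at most $k_i$ other pushes.

Consider a renewal in round $t$, and let $\ell$ be the lowest position deleted. Position $1$ never expires, so $\ell\ge2$. The window in position $\ell-1$ contains both $t-1$ and $t$, while the deleted window in position $\ell$ ended at $t-1$. So the deleted link had the earlier half of the window below it, and the renewal takes the later half. In particular, renewals always take later halves, so the deleted link was not created by a renewal. Mapping each renewal to this deleted link is injective, because a link is deleted only once. Hence there are at most $k_i$ renewals, and at most $3k_i$ duels in all. Lemma~\ref{lem:duel} gives the cost.
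\end{proof}

\section{Proof of Theorem~\ref{thm:seniority}}\label{app:seniority}

\senioritythm*

Write $t=2^{v_1}+\dots+2^{v_d}$ with $v_1>\dots>v_d$, and let $u_\ell=2^{v_1}+\dots+2^{v_\ell}$. The blocks $B(u_1),\dots,B(u_d)$ partition $\{1,\dots,t\}$ in chronological order, and $w(u_\ell)=\ell\le H+1$. If $u\in B(u_\ell)$, then $B(u)\subseteq B(u_\ell)$. So in round $t$, a submission made during $B(u_\ell)$ carries the score it received in round $u_\ell$.

Call a duel \textit{good} if its error is less than $h/2$ in absolute value. By Lemma~\ref{lem:duel}, each duel fails to be good with conditional probability at most $2e^{-rh^2/32}\le\varepsilon/(2kT)$. If all duels of a sincere producer are good, then the score that its model $j$ receives in round $u$ satisfies
\begin{equation}\label{eq:sincere}
R_j-\tfrac32h-2h\,w(u)\ <\ \widehat R_j\ <\ R_j+\tfrac12h-2h\,w(u).
\end{equation}

\textbf{Parts (b) and (c).}
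Two sincere producers have at most $2kT$ duels, which are all good with probability at least $1-\varepsilon$. Since $1\le w(u)\le H+1$ and $2h(H+1)=\alpha$, \eqref{eq:sincere} then places every $\widehat R_j-R_j$ in the open interval $(-\tfrac32h-\alpha,\,-\tfrac32h)$. This gives (b).

The blocks $B(u)$ are distinct dyadic intervals, so each round lies in at most $H+1$ of them. Each model therefore uses at most $(H+1)\cdot4e^{2C}r$ expected votes. This gives (c).

\textbf{Part (a).}
Fix a strategy of producer $i$. We construct a sincere strategy that privately simulates it. We then show that, with probability at least $1-\varepsilon$, each real model scores at least as well as all its simulated copies in all rounds.

\textit{The sincere strategy.}
In round $u$, let $\cC$ be the simulated cohort and $\pi$ its simulated order. If a distinct model $a$ has a copy in $\cC$, let $a^*$ be its first copy in $\pi$, and let
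\[
\rho(a)=\min\{R_j:\ j\in\cC,\ j\succeq_\pi a^*\}.
\]
If it has no copy in $\cC$, let $\rho(a)=-\infty$. The real cohort consists of the distinct models released during $B(u)$. Order it by decreasing
\[
\kappa(a)=\max\{\rho(a),\,R_a-h\}.
\]
Break ties by the order of first copies in $\pi$, with models that have no copy placed last. Since $R_a-h\le\kappa(a)\le R_a$, any $b$ placed ahead of $a$ has $R_b\ge\kappa(b)\ge\kappa(a)\ge R_a-h$. So the strategy is sincere.

After the real duels, the simulation is updated. For each $a$ in the real cohort that has a copy in $\cC$, the transcript of $a$'s real duel serves as the transcript for $a^*$. The producer samples its other simulated duels itself, using its knowledge of its qualities. The data of the other producers are copied from the real arena. They follow fixed plans and their scores depend only on their own duels, so the simulation has exactly the law of play under the original strategy.

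There are at most $kT$ real duels of producer $i$, and at most $kT$ simulated duels of first copies, however many clones are used. With probability at least $1-\varepsilon$, all of these are good. Assume this from now on.

Fix a round $t$ and a distinct model $a$ released during $B(u_\ell)$. Every simulated copy of $a$ listed in round $t$ was submitted during $B(u_{\ell'})$ for some $\ell'\ge\ell$.

\textit{Copies in a later block.}
If $\ell'>\ell$, the copy's score is capped by the duel of the first copy of $a$ in its cohort. The score is therefore less than $R_a+\frac12h-2h(\ell+1)=R_a-\frac32h-2h\ell$. By \eqref{eq:sincere}, the real score of $a$ is larger.

\textit{Copies in the same block.}
If $\ell'=\ell$, consider round $u_\ell$. No copy of $a$ in $\cC$ scores above $a^*$, and the real and simulated handicaps are equal. So it suffices to show that every $b$ placed at or ahead of $a$ in the real order satisfies
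\[
Y_b\ \ge\ \min\{Y_j:\ j\in\cC,\ j\succeq_\pi a^*\}.
\]
If $b$ has a copy in $\cC$ and $b^*\succeq_\pi a^*$, then $Y_b=Y_{b^*}$ is one of the terms of the minimum.

Otherwise $\rho(b)\le\rho(a)$, and a tie in $\kappa$ would have been broken in favor of $a$. Hence $\kappa(b)>\kappa(a)\ge\rho(a)\ge\rho(b)$, which forces $R_b-h=\kappa(b)>\rho(a)$. Choose $j\succeq_\pi a^*$ with $R_j=\rho(a)$. We may take $j$ to be the first copy of its model, so its duel is good. Then
\[
Y_b>R_b-\tfrac12h>\rho(a)+\tfrac12h>Y_j .
\]

\textit{Conclusion.}
With probability at least $1-\varepsilon$, in every round, every released model of producer $i$ is listed in the real arena with a score at least that of each of its simulated copies. The other producers' scores are the same in both arenas. On this event, every monotone utility is at least as large in the real arena as in the simulation. Utilities lie in $[0,1]$, so (a) follows. \hfill$\square$

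\end{document}
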